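# Characterizing and Testing Two-way Unmeasured Confounding in Causal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-way unmeasured confounding (TWUC), introduced by Yu et al. (2024) for off-policy evaluation, requires every hidden confounder to be specific either to a trajectory or to a time point. This paper determines what the assumption says about the observed data. Pool $n$ trajectories into one process, and let $D_n$ measure how far that process is from being Markov. We prove that a stationary exchangeable panel is compatible with TWUC if and only if $D_n=o(n)$. In general, $\lim D_n/n$ is the Kullback–Leibler distance per observation from the panel to the model. The time confounders can be taken i.i.d. if and only if every $D_n$ vanishes and a family of Bell inequalities holds. These results give consistent tests with finite-sample level that estimate no confounder. We also show that no consistent test exists without a restriction on the time confounder, and we bound the bias of deconfounding when TWUC fails.

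## 1 Introduction

Off-policy evaluation (OPE) from observational data depends on assumptions about what the data omit. Yu et al. (2024) assume that the hidden confounder of trajectory $i$ at time $t$ is a pair $(U_i,W_t)$, and they learn both components with a neural network. As a partial check, they suggest appending the estimated confounders to the observation and testing the Markov property. That check relies on good estimates of the confounders. Moreover, the augmented process need not be Markov under TWUC, because $\{W_t\}_t$ need not be.

This raises a more basic question: *which data distributions are compatible with TWUC, and can every incompatible one be detected?* The closest work falls into three groups.

1. ***Two-way latent models.*** Bian et al. (2023) and Yu et al. (2024) use such models for OPE. Athey and Imbens (2025) identify static treatment effects in a smooth nonparametric model, and note that their unconfoundedness condition is untestable. Chiang et al. (2022) postulate arrays $f(U_i,W_t,\varepsilon_{i,t})$ with stationary, serially dependent $W_t$. These papers assume the representation and do not characterize it.

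2. ***Representation theorems.*** Aldous (1981) and Hoover (1979) characterize the case with i.i.d. $W_t$ and no state. Diaconis and Freedman (1980) characterize mixtures of Markov chains, which have no $W_t$. Crane (2014) characterizes chains driven by common i.i.d. stochastic matrices, which have no $U_i$; see also Le Jan and Raimond (2004). TWUC combines a state with both effects and allows serial dependence. Simply combining the hypotheses of the first two theorems does not yield i.i.d. time confounders (Example 3).

3. ***Specification tests.*** Shi et al. (2020) test the Markov property without latent effects. Ryabko and Astola (2006) test it by data compression. Our statistics follow their construction and the universal inference principle of Wasserman et al. (2020). The new point is which trajectories to pool, and the proof that pooling detects every violation.

The idea is that $U_i$ only changes which Markov chain a group of trajectories follows, while $W_t$ is shared by the whole group. The hidden memory of the group therefore grows more slowly than its size. We prove that this is the only restriction TWUC imposes.

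The contributions are: (1) necessary and sufficient conditions for TWUC, with stationary or with i.i.d. time confounders; (2) an exact formula for the distance to the model; (3) consistent tests and a matching impossibility theorem; (4) identification of the policy value without smoothness, with a bias bound under misspecification.

## 2 Two-way Unmeasured Confounding

Observations, actions and rewards take values in finite sets $\mathcal O,\mathcal A,\mathcal R$, except in Corollary 1. Write
$$Y_{i,t}=(A_{i,t},R_{i,t},O_{i,t+1})\in\mathcal Y,\qquad X_{i,t}=(O_{i,t},Y_{i,t})\in\mathcal X .$$
The data are $\{X_{i,t}:i\le N,\ 1\le t\le T\}$. The behavior policy $\pi_b$ and the transition function $\mathcal P$ combine into one kernel,
$$K(a,r,o'\mid o,u,w)=\pi_b(a\mid o,u,w)\,\mathcal P(r,o'\mid a,o,u,w).$$
Under TWUC, given the confounders and the initial observations, the data have probability
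$$\prod_{i\le N}\prod_{t\le T}K(Y_{i,t}\mid O_{i,t},U_i,W_t).\tag{1}$$
The confounders take values in arbitrary standard Borel spaces, and $K$ is only assumed measurable.

**Null hypotheses.** We consider three classes of laws of the form (1). The joint law of the confounders and initial observations is arbitrary unless stated otherwise.

- $\mathcal M_L$: the time confounder takes at most $L$ values.
- $\mathcal M(\beta)$, for a sequence $\beta=(\beta_n)$: for all $n$, $o_1,\dots,o_n$ and $u_1,\dots,u_n$,
$$\sum_{y\in\mathcal Y^n}\sup_w\prod_{i\le n}K(y_i\mid o_i,u_i,w)\le e^{\beta_n}.\tag{2}$$
- $\mathcal M_{\rm iid}$: the $W_t$ are i.i.d., and independent of the $U_i$ and initial observations jointly.

The sum in (2) is that of Shtarkov (1987). The class $\mathcal M_L$ satisfies (2) with $\beta_n=\log L$. If $w\in[0,1]^d$ and $\log K$ is $\Lambda$-Lipschitz in $w$ for the maximum norm, rounding $w$ to a grid gives $\beta_n=1+d\log\lceil\Lambda n\rceil$. This covers softmax networks with bounded weights and embeddings. In both cases $\beta_n=o(n)$.

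**Steady state.** With no restriction, (1) fits any i.i.d. trajectories: let $U_i$ be the whole trajectory and $W_t=t$. To characterize the model, we therefore view the data as a window of an infinite *panel* $\{Y_{i,t}:i\ge1,\ t\in\mathbb Z\}$ in steady state.

**Assumption 1** (Invariance). The law of the panel is invariant under the time shift and under finite permutations of the trajectories. Events invariant under both have probability 0 or 1.

The second sentence restricts attention to the ergodic component from which the observed panel is drawn. No mixing is assumed. Let $\mathcal F_t=\sigma(Y_{i,s}:i\ge1,\ s<t)$, which includes all observations at time $t$.

**Definition 1.** The panel is *two-way* if it can be realized jointly with $U=\{U_i\}_i$ and $W=\{W_t\}_t$ so that:

- (T1) the $U_i$ are i.i.d. and independent of $W$;
- (T2) given $W_{<t}$, the variable $W_t$ is independent of $(U,\mathcal F_t)$;
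- (T3) given $(U,W_{\le t},\mathcal F_t)$, the $Y_{i,t}$ are independent with laws $K(\cdot\mid O_{i,t},U_i,W_t)$;

and the joint law is invariant under the time shift, which fixes $U$, and under permutations, which fix $W$.

This is the stationary version of the process of Yu et al. (2024). It is a property of the observed law. Theorem 6 relates it to the true confounders.

## 3 The Markov Defect

**Definition.** Let $\mathcal I$ be the σ-field of shift-invariant events. Conditioning on $\mathcal I$ amounts to knowing all long-run frequencies. For a finite group $J$ of trajectories, call $o\in\mathcal O^J$ *visited* if $\mathbb P(O_{J,0}=o\mid\mathcal I)>0$. For such $o$, let $Q_J(y\mid o)$ be the long-run frequency of $Y_{J,t}=y$ among the times with $O_{J,t}=o$.

With $[n]=\{1,\dots,n\}$ and $H$ denoting entropy, the *Markov defect* is
$$D_n=H(Y_{[n],0}\mid O_{[n],0},\mathcal I)-H(Y_{[n],0}\mid\mathcal F_0)\ \ge 0 .$$
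It is the log-loss per step saved by predicting the group from the panel's entire past instead of from its own best Markov kernel $Q_{[n]}$.

A kernel from $\mathcal O^J$ to $\mathcal Y^J$ is *local* if it is a mixture of product kernels $\prod_{i\in J}k_i(y_i\mid o_i)$. Local kernels form a polytope, whose defining inequalities are the Bell inequalities (Bell, 1964). Here the observations act as measurement settings and $W_t$ as the shared hidden variable.

**Test statistics.** The *add-one rule* predicts a symbol $v$ from an alphabet of size $s$ with probability $(1+c_v)/(s+c)$. Here $c$ counts earlier occurrences of the current context, and $c_v$ counts those that came with $v$.

For $J\subseteq I$ and $m=|I|$, let $q_t$ predict $Y_{J,t}$ by this rule from the context $X_{I,t-m:t-1}$, with uniform predictions for $t\le m$. Set
$$S_{J,I}=\frac{\prod_{t\le T}q_t(Y_{J,t})}{\max_Q\prod_{t\le T}Q(Y_{J,t}\mid O_{J,t})}.$$
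Define $S^{\rm loc}_{J,I}$ in the same way, maximizing over local kernels only. Let $J_{n,1},J_{n,2},\dots$ be consecutive blocks of $n$ trajectories. Fix weights $\lambda_{J,I}>0$ summing to one over all finite nonempty $J\subseteq I$. Our statistics are
$$S^\beta=\sum_{n\le N}2^{-n}\prod_{g\le N/n}\big(e^{-T\beta_n}S_{J_{n,g},J_{n,g}}\big),\qquad S^{\rm iid}=\sum_{J\subseteq I\subseteq[N]}\lambda_{J,I}S^{\rm loc}_{J,I}.$$

## 4 Theoretical Results

**Theorem 1** (Characterization). Under Assumption 1, the limit $\delta=\lim_n D_n/n$ exists. The panel is two-way if and only if $\delta=0$. If it has a representation in which $W_t$ takes at most $L$ values, then $D_n\le\log L$ for all $n$.

**Corollary 1** (Continuous data). Let $\mathcal O,\mathcal A,\mathcal R$ be standard Borel and let Assumption 1 hold. For a finite-valued measurable $f$ on $\mathcal Y$, define $D^f_n$ by replacing each predicted variable $Y_{i,0}$ with $f(Y_{i,0})$. The panel is two-way if and only if $D_n^f=o(n)$ for every $f$.

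When $\mathcal O$ is a single point, this characterizes the arrays postulated by Chiang et al. (2022).

**Theorem 2** (Independent time confounders). Under Assumption 1, the panel has a two-way representation with i.i.d. $W_t$ if and only if, for every $n$:

1. $D_n=0$;
2. almost surely, some local kernel agrees with $Q_{[n]}$ at all visited configurations.

If almost surely every finite group visits all its configurations, then condition 1 for all $n$ suffices.

For a one-point $\mathcal O$, this recovers the Aldous–Hoover theorem on finite alphabets. It also extends the stationary case of Crane (2014, Theorem 1.1) to heterogeneous trajectories. Condition 2 cannot be dropped in general (Example 2).

In the next two theorems, $N$ and $T$ may tend to infinity at any relative rate.

**Theorem 3** (Tests).

(a) For all $N,T$, we have $\mathbb ES^\beta\le1$ on $\mathcal M(\beta)$ and $\mathbb ES^{\rm iid}\le1$ on $\mathcal M_{\rm iid}$. Rejecting when the statistic reaches $1/\alpha$ therefore has level $\alpha$.

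(b) Suppose Assumption 1 holds and $\beta_n=o(n)$. For every $\epsilon>0$,
$$\mathbb P\{\log S^\beta\ge NT(\delta-\epsilon)\}\to1 .$$
In particular, the power tends to one for every panel that is not two-way.

(c) Suppose Assumption 1 holds and the panel has no representation with i.i.d. $W_t$. Then $S^{\rm iid}\to\infty$ almost surely.

Part (a) does not require stationarity. On $\mathcal M(\beta)$, the confounders may be any fixed sequences.

**Theorem 4** (Distance to the model). Under Assumption 1, let $P_{N,T}$ be the law of the data, and put
$$\Delta_{N,T}(L)=\frac1{NT}\inf_{P'\in\mathcal M_L}\mathrm{KL}(P_{N,T}\,\|\,P').$$
There are $\epsilon_L\to0$, depending on the panel, such that
$$\delta\le\liminf_{N,T}\Delta_{N,T}(L)\le\limsup_{N,T}\Delta_{N,T}(L)\le\delta+\epsilon_L .$$
Moreover, any statistic $S\ge0$ with mean at most one on $\mathcal M_L$ satisfies $\limsup\mathbb E\log S/(NT)\le\delta+\epsilon_L$.

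Thus the exponent in Theorem 3(b) is optimal as $L\to\infty$. Any sublinear $\beta$ gives a consistent test, but some bound must be fixed in advance.

**Theorem 5** (Untestability without a bound). Let $|\mathcal A|\ge2$, and let $\phi_j$ be tests based on samples of any sizes $(N_j,T_j)$. Suppose $\limsup_j\mathbb E\phi_j\le\alpha$ for every two-way panel that satisfies Assumption 1 and has finite-valued confounders. Then for every $c<\log2$, some panel satisfying Assumption 1 has $\delta\ge c$ and $\liminf_j\mathbb E\phi_j\le\alpha$.

We now return to OPE and allow a confounder that is specific to both trajectory and time.

**Assumption 2** (Residual confounder). The true confounders are $Z_{i,t}=(U_i,W_t,\Xi_{i,t})$, jointly stationary and exchangeable with the panel. Given all of $Z$ and $\mathcal F_t$, the $Y_{i,t}$ are independent with laws $K(\cdot\mid O_{i,t},Z_{i,t})$. The process $\{\Xi_{1,t}\}_t$ is finite-valued with entropy rate $h$.

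Let $\eta^\pi=T^{-1}\sum_{t\le T}\mathbb E^\pi R_{1,t}$ be the value of a target policy $\pi$ started from $O_{1,1}$, and let $R_{\max}$ bound the absolute rewards.

**Assumption 3** (Coverage). For all $o,a$ and $1\le t\le T$,
$$\mathbb P^\pi(O_{1,t}=o,A_{1,t}=a\mid O_{1,1},Z)\le C\,\mathbb P(O_{1,t}=o,A_{1,t}=a\mid O_{1,1},Z).$$

This is stronger than the averaged coverage of Yu et al. (2024). It holds with $C=c^{-T}$ whenever $\pi_b\ge c$.

Let $\mathcal P^\circ_t(\cdot\mid a,o)$ be the conditional law of $(R_{1,t},O_{1,t+1})$ given $(O_{1,t},A_{1,t})=(o,a)$, the concurrent transitions $\{X_{j,t}\}_{j\ne1}$, and $\mathcal I$. Take it to be uniform where undefined. Let $\eta^\pi_\circ$ be the expected average reward obtained by simulating $\pi$ from $O_{1,1}$ with these kernels. This ideal deconfounder depends only on the observed law.

**Theorem 6** (Policy value). Under Assumptions 1–3,
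$$|\eta^\pi-\eta^\pi_\circ|\le R_{\max}\sqrt{2CT(\delta+h)}.$$
In particular, $\eta^\pi=\eta_\circ^\pi$ when $\Xi$ is constant, so TWUC identifies the policy value.

The term $\delta$ is the detectable part of the violation. The undetectable part is at most $h$, which is small when $\Xi$ changes slowly. It cannot be removed: i.i.d. $\Xi_{i,t}$ give $\delta=0$ and can still cause bias.

## 5 Examples

**Example 1** (Private hidden states). Let the trajectories be i.i.d. and mixing, as with independent, irreducible and aperiodic hidden Markov models. Then $\mathcal I$ is trivial and $D_n=nD_1$, so $\delta=D_1$. Two-way confounders thus remove none of the misfit of the plain Markov model. If $\delta>0$, any group of size $n>(\log L)/\delta$ violates the bound $D_n\le\log L$.

**Example 2** (A Bell violation). Let $k\ge2$ be even, $\mathcal O=\{0,\dots,k\}$ and $\mathcal A=\{\pm1\}$, with constant rewards. Independently at each time:

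- choose one value of $\mathcal O$ uniformly to be vacant;
- give the other $k$ values uniformly random signs $s_t(o)$ that sum to zero;
- draw the $O_{i,t}$ independently and uniformly from those $k$ values;
- set $A_{i,t}=s_t(O_{i,t})\varepsilon_{i,t}$, with i.i.d. signs $\varepsilon_{i,t}$ of mean $\rho\in(0,1)$.

Given $\mathcal F_t$, the law of a group's actions depends only on which of its observations coincide, and its next observations are independent of both. Hence $D_n=0$ for all $n$. Every group of at most $k$ trajectories visits all its configurations.

Suppose there were a representation with i.i.d. $W_t\sim\nu$. Let $m_o(w)=\mathbb E\sum_a a\,\pi_b(a\mid o,U_1,w)$. By (6) below, $\int m_om_{o'}\,d\nu$ equals $\rho^2$ if $o=o'$ and $-\rho^2/(k-1)$ otherwise. Then
$$\int\Big(\sum_om_o\Big)^2d\nu=\rho^2(k+1)\Big(1-\frac k{k-1}\Big)<0,$$
which is impossible. So coverage for groups of a fixed size cannot replace condition 2 in Theorem 2. The case $k=2$ is a dynamic version of the triangle of Specker (1960).

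**Example 3** (Markov groups are not enough). Let $\mathcal O=\{0,1\}$, with constant actions and rewards, and let $V_t$ be i.i.d. fair bits. Run the stationary panel backward: independently for each $i$, set $O_{i,t}$ to $O_{i,t+1}$ or to $V_t$ with equal probability.

Every finite group is a reversed stationary Markov chain, hence Markov. Given $V$, the $O_{i,t}$ are i.i.d. across $i$ with mean $\sum_{s\ge0}2^{-s-1}V_{t+s}$. So all configurations are visited, and $\mathcal F_t$ reveals $V_t$.

On the event $O_{1,t}\ne V_t$, trajectory 1 cannot change state at the next step. Given only $O_{1,t}$, it changes with probability $1/4$. Since $\mathcal I$ is trivial, $D_1>0$, and there is no representation with i.i.d. $W_t$.

## A Discussion

### A.1 Limitations

The characterizations and power results require stationarity and exchangeability. The power results are asymptotic, and the context tables grow at least exponentially with the group size. The tests therefore establish what is detectable, but may have little power on short panels. We do not claim that the bound in Theorem 6 is sharp.

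### A.2 Future work

Theorem 3(a) remains valid for any predictor based on the past of the trajectories in $I$. Learned predictors might therefore give more practical tests. The optimal detection rate when $\delta$ shrinks with $N$ and $T$ is open.

## B Proofs

### B.1 Notations and preliminary lemmas

An omitted time index is 0, and $X_{\ne i}=\{X_{j,0}\}_{j\ne i}$. We use four standard facts.

- **(F1)** Up to null sets, $\mathcal I\subseteq\mathcal F_t$. By the ergodic theorem, probabilities given $\mathcal I$ are long-run frequencies. So the conditional law of a set of trajectories is unchanged if $\mathcal I$ is replaced by the invariant σ-field of any stationary system containing them.
- **(F2)** For finite-valued $V$, $H(V\mid\mathcal G_k)\downarrow H(V\mid\mathcal G)$ when $\mathcal G_k\uparrow\mathcal G$. Nested σ-fields that give the same conditional entropy give the same conditional law.
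- **(F3)** By exchangeability, we may add auxiliary trajectories indexed by $B=\{0,-1,\dots\}$. Every infinite set of trajectories is then a copy of the whole panel.
- **(F4)** The averages of a bounded shift-invariant function over consecutive blocks of trajectories converge almost surely to its mean. Indeed, they converge by exchangeability, and the limit is constant by Assumption 1.

The use of auxiliary rows in place of a latent variable comes from Aldous (1981); see also Kallenberg (2005). Define
$$H^+=H(Y_1\mid O_1,X_{\ne1},\mathcal I),\qquad H^-=H(Y_1\mid X_{\ne1},\mathcal F_0).$$
By (F1), $H^-\le H^+$. Also put $H_k^+=H(Y_{k+1}\mid O_{k+1},X_{[k]},\mathcal I)$ and $\mathcal H_n=\sigma(X_{[n],-n:-1})\vee\mathcal I$. Then $H_k^+\downarrow H^+$ and $\mathcal H_n\uparrow\mathcal F_0$.

**Lemma 1.** The quantity $H(Y_{[n]}\mid O_{[n]},\mathcal I)/n$ is at least $H^+$ and converges to it. Both $H(Y_{[n]}\mid\mathcal F_0)/n$ and $H(Y_{[n]}\mid\mathcal H_n)/n$ are at least $H^-$ and converge to it. Hence $\delta=H^+-H^-$.

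*Proof.* Expand each entropy by the chain rule and use exchangeability. In the first, the $j$th term lies between $H^+$ and $H^+_{j-1}$. In the other two, it lies between $H^-$ and $H(Y_1\mid X_2,\dots,X_j,\mathcal H_j)$, which decreases to $H^-$. Average over $j$. ∎

The chain rule over time now gives
$$H(Y_{[n],1:T}\mid\mathcal F_1)\ge\sum_{t=1}^TH(Y_{[n],t}\mid\mathcal F_t)\ge nTH^-.\tag{3}$$

**Lemma 2.** Under Assumptions 1 and 2, let $H^*=H(Y_1\mid O_1,Z_1)$. Then $H^*\le H^-\le H^*+h$. If $\Xi$ is constant, then $H^+=H^-=H^*$.

*Proof.* Assumption 2 gives $H^*=H(Y_1\mid Z,X_{\ne1},\mathcal F_0)\le H^-$.

Let $U_i^m$ and $W_t^m$ be finite quantizations that refine with $m$ and generate the Borel σ-fields. Describing the quantized confounders first, we get from (3)
$$nTH^-\le nH(U_1^m)+TH(W_0^m)+nH(\Xi_{1,1:T})+nT\,H(Y_1\mid O_1,U_1^m,W_0^m,\Xi_{1,0}).$$
Divide by $nT$, let $n,T\to\infty$, and then let $m\to\infty$. This gives $H^-\le h+H^*$.

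Now let $\Xi$ be constant. Since $U$ is shift-invariant, (F1) gives
$$H(Y_{[n]}\mid O_{[n]},\mathcal I)\le H(Y_{[n]}\mid O_{[n]},U)\le H(W_0^m)+nH(Y_1\mid O_1,U_1,W_0^m).\tag{4}$$
Divide by $n$, and let $n\to\infty$ and then $m\to\infty$. We obtain $H^+\le H^*$. ∎

**Lemma 3.** Let a symbol $V_t$ and a context $C_t$ be finite-valued stationary functions of the panel. Let $\ell_T$ be the add-one probability of $V_{1:T}$, or its maximized likelihood given the contexts. Then $-T^{-1}\log\ell_T$ converges boundedly and almost surely to the conditional entropy of $V_0$ given $C_0$ under $\mathbb P(\cdot\mid\mathcal I)$.

*Proof.* For the maximized likelihood, the quantity is the empirical conditional entropy, so the ergodic theorem applies.

In a context with final counts $c_v$ summing to $c$, the add-one probability is
$$\binom{c+s-1}{s-1}^{-1}\frac{\prod_vc_v!}{c!}.$$
This is the likelihood averaged over the uniform prior, so it is at most the maximum $\prod_v(c_v/c)^{c_v}$. It is at least $(c+1)^{-s}$ times that maximum, because a multinomial probability is at most one. The two logarithms thus differ by $O(\log T)$. ∎

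### B.2 Proof of Theorem 1

The limit exists by Lemma 1.

**Necessity.** Iterating (T2) shows that $W_{>t}$ is independent of $(U,\mathcal F_{t+1})$ given $W_{\le t}$. So (T3) also holds given all of $W$, and Assumption 2 holds with constant $\Xi$. Lemma 2 gives $\delta=0$. If $W_t$ takes at most $L$ values, (4) with $W_0^m=W_0$ and Lemma 1 give $D_n\le\log L$.

**Sufficiency.** Suppose $H^+=H^-$. Add the auxiliary trajectories $B$, and let $\mathcal F_t$ refer to the enlarged panel. Write $\mathbf B$ for the auxiliary trajectories at all times.

*Step 1: the kernel.* For $i\ge1$, let $\theta_i$ list the long-run frequencies of all cylinder events of the trajectories $B\cup\{i\}$. Code it as a real number by the same Borel injection for every $i$. It generates the invariant σ-field of these trajectories up to null sets. By (F3),
$$H(Y_i\mid O_i,X_B,\theta_i)=H^+=H^-=H(Y_i\mid X_{\ne i},\mathcal F_0).$$
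The two σ-fields are nested. By (F2), exchangeability and stationarity, one kernel $k$ satisfies
$$\mathbb P(Y_{i,t}\in\cdot\mid X_{\ne i,t},\mathcal F_t)=k(\cdot\mid O_{i,t},\theta_i,X_{B,t})\quad\text{for all }i\ge1,\ t\in\mathbb Z.\tag{5}$$
The right side is measurable with respect to $(\mathcal F_t,X_{B,t})$. Given these, the $Y_{i,t}$ for $i\ge1$ are therefore independent with the laws (5).

*Step 2: the confounders.* By de Finetti's theorem, the trajectories $i\ge1$ are i.i.d. given $\mathbf B$. So the $\theta_i$ are i.i.d. given $\mathbf B$, with some conditional distribution function $G$. Since $\theta_1$ is shift-invariant and conditioning on $\mathbf B$ commutes with the shift, $G$ is a shift-invariant function of $\mathbf B$.

Take i.i.d. uniform variables $\zeta_i$ independent of the panel, and set
$$U_i=(1-\zeta_i)G(\theta_i-)+\zeta_iG(\theta_i),\qquad W_t=(G,X_{B,t}).$$
Given $\mathbf B$, the $U_i$ are i.i.d. uniform, and $\theta_i=G^{-1}(U_i)$ almost surely. This proves (T1). The joint law has the required invariances by construction.

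Define $K(\cdot\mid o,u,(G,x))=k(\cdot\mid o,G^{-1}(u),x)$. By Step 1, the conclusion of (T3) holds given $(\zeta,\mathcal F_t,X_{B,t})$. By (F1), that σ-field contains the one in (T3), so (T3) follows.

*Step 3: exogeneity.* Let $\mathcal F_t^B$ be the past of the auxiliary trajectories, which equals $\sigma(W_{<t})$ up to null sets. For finite $J\subset B$, (F3) gives $H(Y_{J,t}\mid\mathcal F_t^B)=H(Y_{J,t}\mid\mathcal F_t)$. By (F2), the law of $W_t$ given $(\zeta,\mathcal F_t)$ depends only on $W_{<t}$. This proves (T2). ∎

### B.3 Proof of Corollary 1

For necessity, (4) holds for $f(Y)$. Also, (T3) gives $H(f(Y_{[n]})\mid\mathcal F_0)\ge nH(f(Y_1)\mid O_1,U_1,W_0)$, with $f$ applied coordinatewise. Hence $D_n^f=o(n)$.

For sufficiency, the proof of Lemma 1 gives
$$\lim_n D_n^f/n=H\big(f(Y_1)\mid\{O_j\}_j,f(Y_{\ne1}),\mathcal I\big)-H\big(f(Y_1)\mid f(Y_{\ne1}),\mathcal F_0\big).$$
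Apply this to a refining sequence $f_m$ that generates the σ-field of $\mathcal Y$. By (F2), the two conditional probabilities of $\{Y_1\in E\}$ agree whenever $E\in\sigma(f_m)$. Fix such an $E$ and let $m\to\infty$. Martingale convergence shows that $Y_1$ has the same law given $(O_1,X_{\ne1},\mathcal I)$ as given $(X_{\ne1},\mathcal F_0)$.

Step 1 above, applied to every $f_m(Y_i)$ and with cylinder events from a countable generating algebra, now gives (5). Steps 2 and 3 apply unchanged, using $f_m(Y_{J,t})$ in Step 3. ∎

### B.4 Proof of Theorem 2

**Necessity.** Let the $W_t$ be i.i.d. with law $\nu$. By (T2) and (T3), the law of $Y_{J,t}$ given $(U,\mathcal F_t)$ is $Q^U_J(\cdot\mid O_{J,t})$, where
$$Q_J^U(y\mid o)=\int\prod_{i\in J}K(y_i\mid o_i,U_i,w)\,\nu(dw).\tag{6}$$
This kernel is local. By the strong law for bounded martingale differences, $Q_J=Q_J^U$ at visited configurations. The law of $Y_J$ given $\mathcal F_0$ is thus a function of $O_J$ and $\mathcal I$, so $D_n=0$.

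**Sufficiency.** Add the auxiliary trajectories. By (F2), condition 1 says that for every finite $J$,
$$\mathbb P(Y_{J,t}=\cdot\mid\mathcal F_t)=Q_J(\cdot\mid O_{J,t}).\tag{7}$$
Call a family of kernels $\{\widetilde Q_J\}_J$ *consistent* if, for $J\subset I$ and every $o\in\mathcal O^I$, the $J$-marginal of $\widetilde Q_I(\cdot\mid o)$ is $\widetilde Q_J(\cdot\mid o_J)$.

By (7), the $Q_J$ satisfy this identity at $o=O_I$ almost surely. For fixed $o$, its failure is an invariant event. Conditioning on $\mathcal I$ therefore shows that it holds at every visited $o$.

*Step 1: extension to all configurations.* We construct a consistent, $\mathcal I$-measurable family $\widetilde Q$ that agrees with $Q$ at visited configurations and commutes with finite permutations of the trajectories. If all configurations are visited, take $\widetilde Q=Q$.

Otherwise, use condition 2. For $I_m=\{-m,\dots,m\}$, let $Q^{(m)}$ be the local kernel of least Euclidean norm that agrees with $Q_{I_m}$ at visited configurations. It is unique by convexity, so it commutes with permutations of $I_m$. Being local, it has consistent marginal kernels. These agree with the $Q_J$ at visited configurations, since every visited configuration of $J$ extends to one of $I_m$.

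Pass to a subsequence along which each of the countably many entries $Q^{(m)}_J(y\mid o)$ converges weakly in $L^2$. All the required properties are weakly closed linear constraints, so the limit $\widetilde Q$ has them.

*Step 2: a product representation.* This step adapts the argument that shareable no-signalling correlations are local (Masanes et al., 2006; Brandão and Harrow, 2013).

Draw $\widetilde O_i$, $i\in\mathbb Z$, i.i.d. uniform on $\mathcal O$ and independent of the panel. Given $(\widetilde Q,\widetilde O)$, draw $\{\widetilde Y_i\}_i$ with marginals $\widetilde Q_J(\cdot\mid\widetilde O_J)$. Consistency and Kolmogorov's extension theorem make this possible. For $i\ge1$, let $U_i$ consist of $\widetilde O_B$ and the restriction of $\widetilde Q$ to $B\cup\{i\}$, with $i$ relabelled as 1.

The triple $(\widetilde Q,\widetilde O,\widetilde Y)$ is exchangeable, so its restriction to $B\cup\{i\}$ is a copy of the whole. Hence
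$$H(\widetilde Y_i\mid\widetilde Q,\widetilde O,\widetilde Y_{\ne i})=H(\widetilde Y_i\mid\widetilde O_i,U_i,\widetilde Y_B).$$
As in (5), given $(\widetilde Q,\widetilde O,\widetilde Y_B)$, the $\widetilde Y_i$ for $i\ge1$ are independent with laws $K(\cdot\mid\widetilde O_i,U_i,\widetilde Y_B)$, for a single kernel $K$.

By consistency, the law $\nu$ of $\widetilde Y_B$ given $(\widetilde Q,\widetilde O)$ depends only on $\widetilde O_B$ and the restriction of $\widetilde Q$ to $B$. Integrating over $\widetilde Y_B$, we obtain for finite sets $J$ of positive indices
$$\widetilde Q_J(y\mid o)=\int\prod_{i\in J}K(y_i\mid o_i,U_i,w)\,\nu(dw)\tag{8}$$
at $o=\widetilde O_J$. But $\widetilde O_J$ is uniform and independent of $(\widetilde Q,\widetilde O_B)$. So (8) holds almost surely for every $o$.

*Step 3: the confounders.* Keep only $U$ and the original panel, and let $\mathcal F_t$ again denote the past of that panel. By (7) and (8), given $(U,\mathcal F_t)$, the column $\{Y_{i,t}\}_i$ has law
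$$\int\bigotimes_iK(\cdot\mid O_{i,t},U_i,w)\,\nu(dw).$$

Let $\Gamma$ be the de Finetti measure of the exchangeable sequence $U$. It is a function of $U$, and it determines $\nu$, since $\nu$ is the same function of every $U_i$. Shifts and permutations fix $\Gamma$. Its conditional law given the panel is thus invariant, hence constant by Assumption 1. So $\Gamma$ is independent of the panel.

Condition on a typical value of $\Gamma$. The law of the panel, the invariances and the displayed conditional law are preserved. The $U_i$ are now i.i.d., and $\nu$ is fixed.

Finally, draw each $W_t$, using fresh randomness, from the posterior of $w$ given $(U,\{X_{i,t}\}_i)$ in the displayed mixture. Given $(U,\mathcal F_t,W_{<t})$, the pair $(W_t,\{Y_{i,t}\}_i)$ then has law $\nu(dw)\bigotimes_iK(\cdot\mid O_{i,t},U_i,w)$. This gives (T1)–(T3) with i.i.d. $W_t$. ∎

### B.5 Proof of Theorem 3

**(a)** On $\mathcal M(\beta)$, condition on the confounders and initial observations. Disjoint groups are then independent. For a group $J$ of size $n$, normalize the supremum in (2) to a kernel $\bar Q$. The group's conditional likelihood satisfies
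$$p(y_{1:T})\le e^{T\beta_n}\prod_t\bar Q(y_t\mid o_t)\le e^{T\beta_n}\max_Q\prod_tQ(y_t\mid o_t).$$
So $e^{-T\beta_n}S_{J,J}$ has conditional mean at most $\sum_{y_{1:T}}\prod_tq_t(y_t)=1$. Multiply over groups and sum over $n$.

On $\mathcal M_{\rm iid}$, the local kernel (6) gives the law of $Y_{J,t}$ given $U$ and the past. Thus
$$S_{J,I}^{\rm loc}\le\prod_t\frac{q_t(Y_{J,t})}{Q_J^U(Y_{J,t}\mid O_{J,t})},$$
and the right side is a nonnegative supermartingale started at one. Sum with the weights $\lambda_{J,I}$. In both cases, Markov's inequality gives the level.

**(b)** By Lemma 3, $T^{-1}\log S_{J,I}$ converges boundedly and almost surely to a shift-invariant variable $d_{J,I}$. It is nonnegative because the context includes $O_{J,t}$. For $n\le m$,
$$\mathbb Ed_{[n],[m]}=H(Y_{[n]}\mid O_{[n]},\mathcal I)-H(Y_{[n]}\mid\mathcal H_m).\tag{9}$$
For fixed $n$ and $N\ge n$,
$$\frac{\log S^\beta}{NT}\ge\frac1N\sum_{g\le N/n}\Big(\frac{\log S_{J_{n,g},J_{n,g}}}T-\beta_n\Big)-\frac{n\log2}{NT}.\tag{10}$$
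The $L^1$ error in replacing a summand by its limit is the same for every $g$, and vanishes as $T\to\infty$. By (F4), the right side of (10) converges in $L^1$ to $(\mathbb Ed_{[n],[n]}-\beta_n)/n$. By (9) and Lemma 1, this tends to $\delta$ as $n\to\infty$. The claim about power follows from Theorem 1.

**(c)** Put
$$g_J=\min_{Q\text{ local}}\sum_o\mathbb P(O_J=o\mid\mathcal I)\,\mathrm{KL}\big(Q_J(\cdot\mid o)\,\|\,Q(\cdot\mid o)\big).$$
The minimum is attained, and is bounded because the uniform kernel is local. It vanishes only if $Q_J$ has a local extension.

The map $(p,Q)\mapsto\sum_{o,y}p(o,y)\log Q(y\mid o)$ is upper semicontinuous, and the local polytope is compact. Together with Lemma 3, this gives
$$\liminf_T T^{-1}\log S_{J,I}^{\rm loc}\ge d_{J,I}+g_J\quad\text{almost surely}.$$
By (9), $\mathbb Ed_{[n],[m]}\uparrow D_n$ as $m\to\infty$. Theorem 2 therefore provides $n\le m$ with $\mathbb E(d_{[n],[m]}+g_{[n]})>0$. By (F4), almost surely some translate $(J,I)$ of this pair has $d_{J,I}+g_J>0$. Its term in $S^{\rm iid}$ tends to infinity. ∎

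### B.6 Proof of Theorem 4

If $S\ge0$ has mean at most one under $P'$, Jensen's inequality gives $\mathbb E\log S\le\mathrm{KL}(P_{N,T}\|P')$. Take $S=S^\beta$ with $\beta_n=\log L$. The $L^1$ convergence in (10) then proves the lower bound. The same inequality reduces the last claim to the upper bound.

For the upper bound, fix $k$ and define $P'\in\mathcal M_L$ with $L=|\mathcal X|^k$ as follows.

- The initial observations are independent and uniform, and the $W_t$ are independent and uniform on $\mathcal X^k$.
- For $j\le k$, trajectory $j$ reads $Y_{j,t}$ from the $j$th coordinate of $W_t$.
- For $i>k$, $U_i$ is a table of distributions on $\mathcal Y$ indexed by $(o,w)$, with independent uniform priors. The kernel $K$ looks up this table.

Keeping only the term with $W_t=X_{[k],t}$ for all $t$, we obtain
$$P'(\text{data})\ge|\mathcal O|^{-N}L^{-T}\prod_{k<i\le N}\ell_i .$$
Here $\ell_i$ is the add-one probability of $Y_{i,1:T}$ with contexts $(O_{i,t},X_{[k],t})$. By Lemma 3, $-\mathbb E\log\ell_i=T(H_k^++o(1))$, with the same error for every $i$.

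By (3), the entropy of $P_{N,T}$ is at least $NTH^-$. Hence
$$\limsup_{N,T}\Delta_{N,T}(L)\le H_k^+-H^-=\delta+(H_k^+-H^+).$$
The classes $\mathcal M_L$ increase with $L$, and $H_k^+\downarrow H^+$. ∎

### B.7 Proof of Theorem 5

The proof uses the classical idea, due to Halmos and Rokhlin, that a generic system is weakly mixing and has zero entropy.

Let observations and rewards be constant, and let $A_{i,t}=Z_{i,t}\varepsilon_{i,t}\in\{\pm1\}$. The $\varepsilon_{i,t}$ are i.i.d. signs, independent of $Z$, with entropy $\gamma\in(0,\log2-c]$. The rows of $Z$ are i.i.d. with law $\mu$. Here $\mu$ ranges over the compact metrizable space $\mathcal S$ of stationary, sign-symmetric laws on $\{\pm1\}^{\mathbb Z}$. Assumption 1 holds by the Hewitt–Savage law.

Call $\mu$ periodic if it is supported on sequences with a common period $p$. Its panel is then two-way with finite-valued confounders. To see this, draw $U_i\sim\mu$, let $W_t=t+\tau\bmod p$ with $\tau$ uniform, and put $Z_{i,t}=U_i(W_t)$.

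Periodic laws are dense in $\mathcal S$. Given $\mu$, repeat a $\mu$-distributed word of length $p$, shift it uniformly, and let $p\to\infty$.

With $r(s)=\mathbb E_\mu Z_{1,0}Z_{1,s}$, consider
$$G_1=\{\liminf_j\mathbb E_\mu\phi_j\le\alpha\},\qquad G_2=\{\inf_TT^{-1}H(Z_{1,1:T})=0\},$$
$$G_3=\Big\{\liminf_TT^{-2}\sum_{s,t\le T}|r(s-t)|=0\Big\}.$$
Each is a $G_\delta$ set, since the functions involved are continuous in $\mu$. The first two contain all periodic laws.

To see that $G_3$ is dense, multiply each row of $Z$ by an independent symmetric Markov chain with flip probability $\epsilon$. This multiplies $r(s)$ by $(1-2\epsilon)^{|s|}$. By sign symmetry, the new law tends to $\mu$ as $\epsilon\to0$. Baire's theorem now gives some $\mu\in G_1\cap G_2\cap G_3$.

For nonempty $J$, the time average of $\prod_{i\in J}A_{i,t}$ has mean square at most $T^{-2}\sum_{s,t\le T}|r(s-t)|$. Since $\mu\in G_3$, the ergodic theorem gives $\mathbb E(\prod_{i\in J}A_i\mid\mathcal I)=0$. So $A_{[n]}$ is uniform given $\mathcal I$, and $H^+=\log2$.

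Finally, $H^-$ is at most the entropy rate of one trajectory, which is at most $\gamma$ because $\mu\in G_2$. Hence $\delta\ge c$. Membership in $G_1$ completes the proof. ∎

### B.8 Proof of Theorem 6

The kernel $K(\cdot\mid O_{1,t},Z_{1,t})$ is the law of $Y_{1,t}$ given $(Z,X_{\ne1,t},\mathcal F_t)$. Its expected divergence from the law given the smaller σ-field generated by $(O_{1,t},X_{\ne1,t},\mathcal I)$ is therefore $H^+-H^*$. By Lemmas 1 and 2, this is at most $\delta+h$. Put
$$\kappa_t(o,a)=\mathrm{KL}\big(\mathcal P(\cdot\mid a,o,Z_{1,t})\,\|\,\mathcal P_t^\circ(\cdot\mid a,o)\big).$$
Dropping the action term in the chain rule gives $\mathbb E\kappa_t(O_{1,t},A_{1,t})\le\delta+h$.

Let $\mathcal E$ be generated by $Z$, $\mathcal F_1$ and all trajectories except the first. The kernels $\mathcal P^\circ_t$ are $\mathcal E$-measurable by (F1). Given $(Z,\mathcal F_1)$, the trajectories evolve independently from time 1. So given $\mathcal E$, the first trajectory is still the Markov chain started at $O_{1,1}$ with kernels $K(\cdot\mid\cdot,Z_{1,t})$.

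Given $\mathcal E$, the divergence of the true target path law from the simulated one is
$$\sum_{t=1}^T\sum_{o,a}\mathbb P^\pi(O_{1,t}=o,A_{1,t}=a\mid O_{1,1},Z)\,\kappa_t(o,a)\le C\sum_{t=1}^T\mathbb E\big[\kappa_t(O_{1,t},A_{1,t})\mid\mathcal E\big],$$
by Assumption 3. Its mean is at most $CT(\delta+h)$.

By the inequalities of Pinsker and Jensen, the expected total variation distance between the two path laws is at most $\sqrt{CT(\delta+h)/2}$. The average reward ranges over an interval of length $2R_{\max}$, which gives the bound. If $\Xi$ is constant, then $h=0$, and $\delta=0$ by Lemma 2. ∎
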